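# Bias of debiased first derivative estimators: a short proof by Rolle's theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Lu, Tong and Liu estimate the first derivative of a regression function by fitting a polynomial to symmetric difference quotients. Their main theorem gives the variance and the leading bias term at interior points of an equally spaced design, for every odd order $p$ and every mean function with $p+2$ continuous derivatives. We prove it under the same assumptions by counting the zeros of a least squares residual and applying Rolle's theorem. The proof needs no Taylor expansion, no bound on the weights and no limit of moment matrices. It also shows that the leading term equals the bias exactly once the derivative of order $p+2$ is evaluated at a suitable point of the window. We recover the other three theorems of their paper as well, two of them in corrected form.

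**Keywords:** Difference quotient; Equally spaced design; Exact bias; Least squares residual; Rolle's theorem

## 1. Introduction

Suppose that we observe

$$Y_i=m(x_i)+\epsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n, \tag{1}$$

where the errors are independent and identically distributed with mean zero and variance $\sigma^2\in(0,\infty)$. The quantity of interest is the first derivative $m^{(1)}$. It measures a rate of change and is, for example, the basis of inference in regression kink designs [1].

Local polynomial regression [2] estimates $m^{(1)}$ together with $m$. A second line of work starts from differences of the responses. Charnigo et al. [3] and De Brabanter et al. [4] averaged symmetric difference quotients, Wang and Lin [5] used them as responses in a weighted regression, and Dai et al. [6] minimized the variance at a prescribed order of bias. Wang et al. [7] then treated the weighted regression of an arbitrary odd order $p$. Their Theorem 3 gives its bias and variance. We regard it as their main theorem, since it covers the whole family of debiased estimators.

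The shortest earlier argument that we know for such a result has three steps; see [2, Chapter 3] and [8, Section 1.6].

1. Expand $m$ by Taylor's formula, and use the fact that the estimator reproduces polynomials.
2. Control the remainder by bounding the weights uniformly in the window size. This is done by rescaling the moment matrix, passing to its limit through Riemann sums, and showing that the limit is invertible.
3. Check that the limiting bias constant is not zero, so that the retained term dominates the remainder.

The uniform bound is unnecessary for a fixed number of nodes, as in [9, Theorem 4.1], but in [7] that number grows. The main text of [7] sets up the Taylor argument. The details are in an online supplement, which we have not seen. A different route uses the integral form of the remainder and studies the sign of the resulting kernel. Armstrong and Kolesár [10] and Dodin [11] obtain worst-case biases in this way, and theirs are the closest finite-sample results that we know.

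In this paper, the three steps are replaced by a count of zeros. The normal equations force the residual to vanish often enough for Rolle's theorem to identify the bias. The outcome is an identity, so there is no remainder to estimate.

The ingredients are classical. The oscillation of least squares residuals is the standard argument for the zeros of orthogonal polynomials; see [12] for finite point sets. Subtracting a multiple of a monomial before applying Rolle's theorem is the usual proof of the interpolation error formula. Phillips [13] combined these ideas to estimate errors of best approximation, Popoviciu [14] developed a general theory of remainders in mean value form, and Cioranescu gave a mean value formula for the top coefficient of a least squares fit (see [9, Section 3.1]). Our contribution is to use them to prove the theorem of [7].

Section 2 states the results for interior points, Section 3 treats one-sided windows, and Section 4 discusses the scope of the argument. Theorems 1–4 carry the numbers of their counterparts in [7]. Appendix A contains the complete proof of the main theorem and depends on no other result of this paper or of [7].

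## 2. Bias and variance for interior points

Throughout this section, $k\ge1$ and $k+1\le i\le n-k$. Put $t_l=l/n$ and $h=k/n$, and write

$$Y^{(1)}_{il}=\frac{Y_{i+l}-Y_{i-l}}{2t_l},\qquad Y_i^{(1)}=(Y^{(1)}_{i1},\dots,Y^{(1)}_{ik})^T,\qquad W=\operatorname{diag}(t_1^2,\dots,t_k^2).$$

### 2.1. Local constant estimator

Fitting a constant to the quotients with weights $t_l^2$ gives

$$\hat m^{(1)}(x_i)=\frac{\sum_{l=1}^k t_l^2\,Y^{(1)}_{il}}{\sum_{l=1}^k t_l^2}. \tag{2}$$

**Theorem 1.** *Under model (1), estimator (2) has variance*

$$\operatorname{Var}[\hat m^{(1)}(x_i)]=\frac{3\sigma^2n^2}{k(k+1)(2k+1)}.$$

*If $m\in C^3[0,1]$, then for some $\xi\in[x_i-h,x_i+h]$,*

$$\operatorname{Bias}[\hat m^{(1)}(x_i)]=\frac{3k^2+3k-1}{30n^2}\,m^{(3)}(\xi).$$

This is the case $p=1$ of Theorem 3 below, because $\sum l^2=k(k+1)(2k+1)/6$ and $\sum l^4/\sum l^2=(3k^2+3k-1)/5$. When $k\to\infty$ and $h\to0$, it gives the leading terms $3\sigma^2n^2/(2k^3)$ and $m^{(3)}(x_i)h^2/10$ of [7].

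**Theorem 2.** *Assume model (1) with $m\in C^3[0,1]$. If $k\to\infty$ and $k=O(n^{6/7})$, then estimator (2) satisfies*

$$\frac{k^{3/2}}{n}\left(\hat m^{(1)}(x_i)-m^{(1)}(x_i)-\frac{m^{(3)}(x_i)}{10}h^2\right)\xrightarrow{d}N\!\left(0,\frac{3\sigma^2}{2}\right). \tag{3}$$

*If moreover $k=o(n^{6/7})$, the term in $h^2$ may be dropped.*

Indeed, the centered estimator is a sum of the independent and identically distributed variables $\epsilon_{i+l}-\epsilon_{i-l}$ with weights proportional to $l$. Lindeberg's condition holds because $k^2/\sum l^2\le3/k\to0$, and Theorem 1 gives the limiting variance. By uniform continuity of $m^{(3)}$, the bias is $m^{(3)}(x_i)h^2/10+o(h^2)$. Both claims follow, since $k^{3/2}h^2/n=k^{7/2}/n^3$.

In [7], (3) is asserted for $k=n^\alpha$ with $2/3<\alpha<1$. It can fail for every $\alpha>6/7$. Take $n$ even, $x_i=1/2$, and

$$m(x)=\operatorname{sgn}(x-\tfrac12)\,|x-\tfrac12|^{3+\gamma},\qquad 0<\gamma<1.$$

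Then $m\in C^3[0,1]$ and $m^{(3)}(x_i)=0$, while the bias is $\sum t_l^{4+\gamma}/\sum t_l^2\sim3h^{2+\gamma}/(5+\gamma)$. After scaling, it has order $n^{7\alpha/2-3-\gamma(1-\alpha)}$, which diverges for small $\gamma$. Theorem 2 therefore covers all the exponents for which the original statement is true.

### 2.2. Local polynomial estimators

Let $p=2r-1$ with $r\ge1$, and let $k\ge r$, as is necessary for the fit to be unique. Let $D_p$ be the $k\times r$ matrix with rows $(1,t_l^2,\dots,t_l^{p-1})$, and let $e=(1,0,\dots,0)^T\in\mathbb R^r$. The debiased estimator of [7] is

$$\hat m^{(1)}(x_i)=e^T(D_p^TWD_p)^{-1}D_p^TW\,Y_i^{(1)}. \tag{4}$$

Define

$$C_p=e^T(D_p^TWD_p)^{-1}D_p^TW\,(t_1^{p+1},\dots,t_k^{p+1})^T.$$

The main theorem, proved in Appendix A, reads as follows.

**Theorem 3.** *Assume model (1), with $p=2r-1$, $k\ge r\ge1$ and $k+1\le i\le n-k$. Then estimator (4) has variance*

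$$\operatorname{Var}[\hat m^{(1)}(x_i)]=\frac{\sigma^2}{2}\,e^T(D_p^TWD_p)^{-1}e, \tag{5}$$

*and $0<(-1)^{r-1}C_p\le h^{p+1}$. If $m\in C^{p+2}[0,1]$, then for some $\xi\in[x_i-h,x_i+h]$,*

$$\operatorname{Bias}[\hat m^{(1)}(x_i)]=C_p\,\frac{m^{(p+2)}(\xi)}{(p+2)!}. \tag{6}$$

Formula (5) is the variance in [7, Theorem 3]. The bias given there is

$$b_i=C_p\,\frac{m^{(p+2)}(x_i)}{(p+2)!}.$$

It is printed with an equality sign, but is introduced as the asymptotic bias and must be read that way. For example, $p=1$ and $m(x)=(x-x_i)^5$ give $b_i=0$ and a positive bias.

Theorem 3 contains this asymptotic statement in full. If $\omega$ is the modulus of continuity of $m^{(p+2)}$, then (6) gives

$$\big|\operatorname{Bias}[\hat m^{(1)}(x_i)]-b_i\big|\le\frac{|C_p|\,\omega(h)}{(p+2)!}\le\frac{h^{p+1}\omega(h)}{(p+2)!}. \tag{7}$$

As $h\to0$, the error is $o(h^{p+1})$ uniformly in $i$, whether or not $k$ grows. Moreover, the ratio of the bias to $b_i$ tends to one wherever $m^{(p+2)}(x_i)$ stays away from zero.

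### 2.3. Limiting constants

Table 1 of [7] evaluates the bias and variance for large $k$ when $p=1,3,5$. Appendix B does this for all odd $p$. That calculation uses Riemann sums, but plays no part in the proof of Theorem 3. The constants belong to the minimum variance kernels of Gasser et al. [15], and we do not claim them as new.

**Corollary 1.** *Assume model (1), with $p$ fixed and odd and $m\in C^{p+2}[0,1]$. If $k\to\infty$ and $h\to0$, then uniformly for $k+1\le i\le n-k$,*

$$\operatorname{Var}[\hat m^{(1)}(x_i)]=\{V_p+o(1)\}\frac{\sigma^2n^2}{k^3},\qquad \operatorname{Bias}[\hat m^{(1)}(x_i)]=\{B_p\,m^{(p+2)}(x_i)+o(1)\}h^{p+1},$$

*where, with $0!!=1$,*

$$V_p=\frac16\left(\frac{(p+2)!!}{(p-1)!!}\right)^2,\qquad B_p=\frac{(-1)^{(p-1)/2}\,(p+2)!!}{(p+1)!!\,(2p+3)!!}.$$

**Table 1.** Limiting constants. The first three rows agree with [7].

| $p$ | $B_p$ | $V_p$ |
|---|---|---|
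| 1 | $1/10$ | $3/2$ |
| 3 | $-1/504$ | $75/8$ |
| 5 | $1/61776$ | $3675/128$ |
| 7 | $-1/14002560$ | $33075/512$ |

## 3. One-sided estimators for boundary and outside points

Now let $p$ be any positive integer. Choose $N\ge p+1$ design points, and a target $x$ that is not strictly between the smallest and the largest of them. Fit a polynomial of degree at most $p$ to their responses by ordinary least squares, and let $\check m^{(1)}(x)$ be its derivative at $x$. This includes the one-sided boundary estimator and the forecasting estimator of [7]. Let $\check C_p$ be the value of the estimator when each $Y_j$ is replaced by $(x_j-x)^{p+1}$.

**Theorem 4.** *In this setting, assume model (1) with $m\in C^{p+1}(J)$, where $J$ is the smallest interval containing $x$ and the chosen points. Then for some $\xi\in J$,*

$$\operatorname{Bias}[\check m^{(1)}(x)]=\check C_p\,\frac{m^{(p+1)}(\xi)}{(p+1)!}. \tag{8}$$

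*In particular, let $p=1$ and $1\le d<k\le n$, and use $x_{n+d-k},\dots,x_n$ to forecast at $x=1+d/n$. Then*

$$\operatorname{Var}[\check m^{(1)}(x)]=\frac{12\sigma^2n^2}{(k-d)(k-d+1)(k-d+2)},\qquad \operatorname{Bias}[\check m^{(1)}(x)]=-\frac{k+d}{2n}\,m^{(2)}(\xi).$$

Appendix C proves this by the same count of zeros. Formula (8) is the mean value counterpart of the worst-case bias formula in [11].

The variance agrees with [7, Theorem 4] to leading order as $k-d\to\infty$. The bias printed there is, in our notation,

$$\frac{m^{(2)}(x)}{2n}\,\frac{k^3+4k^2d+4kd^2+d^3}{(k-d)^2},$$

and it needs correction. For $m(x)=x^2$ this expression is positive, whereas the exact bias is $-(k+d)/n$.

## 4. Discussion

The proof of (6) uses only the normal equations and the symmetry of the window. It therefore also applies to unequally spaced symmetric windows and to other positive weights, with $C_p$ defined accordingly. Formula (5), in contrast, depends on the particular weights $W$.

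The argument requires the target to differ from the zeros that Rolle's theorem produces for the derivative of the residual. Symmetry ensures this in Section 2, and the position of the target ensures it in Section 3. Neither reason applies to the asymmetric two-sided estimators of [7, Section 3.2], and we make no claim about them.

## Appendix A. Proof of Theorem 3

**Step 1: ordinary least squares.** Put $X=W^{1/2}D_p$ and $Z=W^{1/2}Y_i^{(1)}$, so that (4) equals $e^T(X^TX)^{-1}X^TZ$. The rows of $X$ are $(t_l,t_l^3,\dots,t_l^p)$. Its columns are independent, because an odd polynomial vanishing at $t_1,\dots,t_k$ has at least $2k+1>p$ zeros. The entries $Z_l=(Y_{i+l}-Y_{i-l})/2$ are independent with variance $\sigma^2/2$, which proves (5).

For a function $g$, let $Pg$ be its least squares fit at $t_1,\dots,t_k$ by an odd polynomial of degree at most $p$. The map $P$ is linear. On $[-h,h]$, define the odd functions

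$$f(t)=\frac{m(x_i+t)-m(x_i-t)}2,\qquad u(t)=t^{p+2}.$$

Since $EZ_l=f(t_l)$ and $f'(0)=m^{(1)}(x_i)$, we have

$$\operatorname{Bias}[\hat m^{(1)}(x_i)]=(Pf)'(0)-f'(0),\qquad C_p=(Pu)'(0). \tag{A.1}$$

**Step 2: for every continuous $g$, the residual $R=g-Pg$ has at least $r$ distinct zeros in $(0,h]$.** Suppose that it has fewer. Let $z_1,\dots,z_s$, with $0\le s<r$, be the points of $(0,h)$ at which it changes sign. Then

$$q(t)=t\prod_{j=1}^s(t^2-z_j^2)$$

is odd of degree at most $p$, and $Rq$ does not change sign on $(0,h]$. The normal equations give $\sum_lR(t_l)q(t_l)=0$, so every term is zero. The positive zeros of $q$ are zeros of $R$. Hence $R$ vanishes at all $k\ge r$ nodes, a contradiction.

In particular, the monic odd polynomial $u-Pu$, of degree $2r+1$, equals $t\prod_{j=1}^r(t^2-a_j^2)$ for some $a_j\in(0,h]$. Differentiating at zero gives

$$(-1)^{r-1}C_p=a_1^2\cdots a_r^2\in(0,h^{p+1}].$$

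**Step 3: Rolle's theorem.** Put $\lambda=\operatorname{Bias}[\hat m^{(1)}(x_i)]/C_p$, and let $R$ be the residual of $f-\lambda u$. By (A.1), $R'(0)=0$.

Since $R$ is odd, Step 2 gives it $2r+1=p+2$ distinct zeros in $[-h,h]$, one of which is $0$. Strictly between consecutive ones, Rolle's theorem gives $p+1$ zeros of $R'$, none of which is $0$. Thus $R'$ has at least $p+2$ distinct zeros. Applying Rolle's theorem $p+1$ more times, we find $\eta\in(-h,h)$ with $R^{(p+2)}(\eta)=0$. The fitted polynomial has degree at most $p$, so this means

$$(p+2)!\,\lambda=f^{(p+2)}(\eta)=\frac{m^{(p+2)}(x_i+\eta)+m^{(p+2)}(x_i-\eta)}2.$$

By the intermediate value theorem, the right side is $m^{(p+2)}(\xi)$ for some $\xi\in[x_i-h,x_i+h]$. This proves (6). ∎

## Appendix B. Proof of Corollary 1

Let $a,b$ range over $1,3,\dots,p$, and define

$$(H_k)_{ab}=\frac1k\sum_{l=1}^k(l/k)^{a+b},\qquad (v_k)_a=\frac1k\sum_{l=1}^k(l/k)^{a+p+2}.$$

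Dividing the column $(t_l^a)_l$ of $X$ by $h^a$ gives

$$e^T(X^TX)^{-1}e=\frac{n^2}{k^3}\,e^TH_k^{-1}e,\qquad C_p=h^{p+1}e^TH_k^{-1}v_k. \tag{B.1}$$

As $k\to\infty$, we have $(v_k)_a\to1/(a+p+3)$ and $H_k\to H=(1/(a+b+1))_{a,b}$. The matrix $H$ is invertible, being the Gram matrix of $t,t^3,\dots,t^p$ on $[0,1]$.

We use the classical partial fraction method for Cauchy matrices. Put $\theta=H^{-1}e$ and

$$F(s)=\sum_a\frac{\theta_a}{s+a+1}.$$

Then $e^TH_k^{-1}e\to\theta_1$ and $e^TH_k^{-1}v_k\to F(p+2)$. The equation $H\theta=e$ says that $F(1)=1$ and $F(2j+1)=0$ for $1\le j<r$. Over the common denominator, the numerator of $F$ has degree at most $r-1$. Therefore

$$F(s)=c\,\frac{\prod_{j=1}^{r-1}(s-2j-1)}{\prod_{j=1}^r(s+2j)},\qquad c=(-1)^{r-1}\frac{(p+2)!!}{(p-1)!!}.$$

Taking the residue at $s=-2$ and the value at $s=p+2$ yields

$$\theta_1=\frac{c^2}{3}=2V_p,\qquad F(p+2)=(-1)^{r-1}\frac{\{(p+2)!!\}^2}{(2p+3)!!}=(p+2)!\,B_p.$$

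The corollary now follows from (5), (7) and (B.1). ∎

## Appendix C. Proof of Theorem 4

Translate so that $x=0$, and let $I$ be the closed interval spanned by the chosen points. Here $P$ denotes the least squares fit at these points by a polynomial of degree at most $p$.

Every residual $R=g-Pg$ of a continuous function has at least $p+1$ distinct zeros in $I$. Otherwise, let $q(t)=\prod_j(t-z_j)$, where the $z_j$ are its sign changes in $I$. Then $\deg q\le p$ and $Rq$ does not change sign on $I$. The normal equations force $R$ to vanish at all $N\ge p+1$ points, a contradiction. If $g$ is differentiable, $R'$ therefore has $p$ distinct zeros in the interior of $I$, which does not contain $0$.

For $u(t)=t^{p+1}$, these are all the zeros of the degree $p$ polynomial $(u-Pu)'$. Hence $\check C_p=(Pu)'(0)\ne0$. Put $\lambda=\operatorname{Bias}[\check m^{(1)}(x)]/\check C_p$. The residual $R$ of $m-\lambda u$ has $R'(0)=0$, so $R'$ has $p+1$ distinct zeros in $J$. Rolle's theorem gives $\xi\in J$ with

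$$0=R^{(p+1)}(\xi)=m^{(p+1)}(\xi)-(p+1)!\,\lambda,$$

which is (8).

In the forecasting case, the translated points are $-k/n,\dots,-d/n$. There are $N=k-d+1$ of them, placed symmetrically about $\bar t=-(k+d)/(2n)$. By symmetry, the fitted slope of $(t-\bar t)^2$ is zero, so that of $t^2$ is $\check C_1=2\bar t$. This gives the bias. The variance of the slope is $\sigma^2$ divided by the sum of squared deviations of the points from $\bar t$, and that sum is $N(N^2-1)/(12n^2)$. ∎
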